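\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=1pt}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\OP}{\mathrm{O}_{\PP}}
\newcommand{\oP}{\mathrm{o}_{\PP}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{hypothesis}{Hypothesis}

\begin{document}

\title{Beyond smooth scores:\\ expansions of every order for implicit estimators}
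\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lejay and Mazzonetto expanded the root of a scalar estimating equation up to order $p$ when the score has $p+1$ derivatives. We obtain expansions of every order, in every dimension, for scores that need not be continuous, with the joint limit law of all the coefficients and of the remainder. Derivatives are replaced by rescaled increments, whose limits need not be Gaussian. For quantile regression, the $k$-th term has exact order $n^{-1+2^{-k}}$, its limit is a composition of independent Brownian fields, and $\log_2\log n$ terms leave an error $\OP(1/n)$. For $L^q$ regression with $1<q<3/2$, finitely many fractional Brownian terms are followed by the powers of a stable random matrix. The proof shows that a score built on independent observations looks, from its root, as it does from a deterministic point.
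\end{abstract}

\begin{quote}\small
\textbf{MSC(2020) Classification:} Primary 62F12; Secondary 60F17, 62E20, 62J05.

\textbf{Keywords:} estimating equations; stochastic expansion; Bahadur--Kiefer representation; quantile regression; iterated Brownian motion; local limit theorem.
\end{quote}

\section{Introduction}

An estimator defined as a root $\theta(n)$ of a random function $F_n$, which we call the score, is most often described by its first-order limit law. Further terms say how it departs from that law at a given sample size. For a smooth score they are found by inverting a Taylor polynomial \cite{BG,RSU}. Lejay and Mazzonetto \cite{LM} put this inversion in a form that requires neither independence nor Gaussian limits. They take a scalar parameter and a score of class $\cC^{p+1}$ whose rescaled derivatives converge in law. Under boundedness and non-degeneracy conditions, they prove that
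\begin{equation}\label{eq:goal}
\theta(n)=\theta_0+\sum_{k=1}^p\alpha_k(n)\varphi_k(n)+\OP(\varphi_{p+1}(n)),
\end{equation}
where the $\varphi_k=\varphi^k$ are the powers of a single rate and the coefficients converge jointly. Each term costs one derivative. Nothing is obtained for the sample median, for quantile regression, or for maximum likelihood under Laplace errors.

We establish \eqref{eq:goal} for every $p$, in any dimension, without assuming that $F_n$ is continuous. Our coefficient $\alpha_k(n)$ is a rescaled value of the score at the sum of the previous terms. The main result is Theorem~\ref{th:main}. It states that if $\alpha_1(n)$ converges to $G$, and the increments of the score at the scales $\varphi_1,\dots,\varphi_p$ converge, after removal of their linear part, to random fields $Z_1,\dots,Z_p$, then the coefficients and the rescaled remainder converge jointly to
\[
\alpha_1=G,\qquad \alpha_{k+1}=Z_k(G,\alpha_k).
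\]
For independent observations, the increments have to be studied at deterministic points only. We treat three kinds of scores.
\begin{itemize}
\item \emph{Differentiable scores, with arbitrary dependence} (Proposition~\ref{prop:smooth}). One derivative yields every order. With $p+1$ derivatives, the terms can be rearranged into the expansion of \cite{LM}.
\item \emph{Scores with jumps} (Theorem~\ref{th:jump}). The rates are $n^{-1/2},n^{-3/4},n^{-7/8},\dots$, and $\alpha_{k+1}=B_k\circ\dots\circ B_1(G)$ for independent Gaussian fields $B_k$. The bound \eqref{eq:goal} is uniform in $p$, with no logarithmic loss.
\item \emph{Scores with a cusp} (Theorem~\ref{th:cusp}). In $L^q$ regression with $1<q<3/2$, a phase transition occurs along the expansion. The fields are Gaussian at scales above $1/n$, Poissonian at the scale $1/n$, and linear with a stable slope below it.
\end{itemize}

For non-smooth scores, the limit law of the \emph{second} term is classical. It goes back to Bahadur \cite{Bah} and Kiefer \cite{Kie}, and second-order representations of M-estimators are due to Jure\v{c}kov\'a and Sen \cite{JS}, Arcones \cite{Arc} and Arcones and Mason \cite{AM}. The finer expansion of quantile estimators in \cite{FGW} contains the empirical process evaluated at the estimator itself, and is used there to compute a bias. Our partial sums are the usual $k$-step iterates \cite{Rob}, and the exponents $1-2^{-k}$ appear in upper bounds for $k$-step estimators of location in \cite{JM}. The same exponents and the $\log\log n$ count are known for interpolation search in a sorted table \cite{PIA}, whose successive probes Louchard \cite{Lou} analysed with Brownian motion. Outside this one-dimensional counting problem, we know of no limit law beyond the second term for the singular scores considered here.

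The difficulty begins with the third term. It involves the score on a window much shorter than $n^{-1/2}$, whose position depends on the data, and a functional central limit theorem at the scale $n^{-1/2}$ gives no information on such a window. We locate the root with a Kac--Rice integral, a device used in \cite{Sko,AFR} to compute densities of estimators. We evaluate this integral by a joint local limit theorem, with Fourier arguments in the manner of \cite{Sto,Hol}. A splitting of the sample into three blocks carries tightness from deterministic points to the root.

Section~\ref{sec:det} contains the deterministic part of the argument and Section~\ref{sec:main} the main result. The probabilistic tools are in Section~\ref{sec:tools}. Sections~\ref{sec:rough} and~\ref{sec:models} deal with singular scores and with regression. The proof of Theorem~\ref{th:main} is completed in Appendix~\ref{sec:proof}.

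\section{An inversion formula without derivatives}\label{sec:det}

Let $F_n:\RR^d\to\RR^d$ be any function; a score defined only near $\theta_0$ is extended by zero. We fix an invertible matrix $A_n$, an integer $p\ge1$ and positive rates $\varphi_k=\varphi_k(n)$.

\begin{notation}
We set $T_n(\theta):=\theta-A_n^{-1}F_n(\theta)$, $\theta_0(n):=\theta_0$ and, for $k\geq1$,
\begin{gather*}
\theta_k(n):=T_n(\theta_{k-1}(n)),\qquad
\alpha_k(n):=-\varphi_k^{-1}A_n^{-1}F_n(\theta_{k-1}(n)),\\
Z_{n,k}(t,u):=\frac{T_n(t)-T_n(t-\varphi_ku)}{\varphi_{k+1}}.
\end{gather*}
Thus $\theta_p(n)=\theta_0+\sum_{k\le p}\alpha_k(n)\varphi_k$. A discontinuous score may have no zero, so we let $\theta(n)$ be any point. Its \emph{residual} and its \emph{rescaled remainders} are
\[
e_n:=A_n^{-1}F_n(\theta(n)),\qquad r_k(n):=\frac{\theta(n)-\theta_{k-1}(n)}{\varphi_k}.
\]
\end{notation}

\begin{lemma}\label{lem:det}
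For $1\le k\le p$,
\begin{gather}
r_{k+1}(n)=Z_{n,k}\bigl(\theta(n),r_k(n)\bigr)+\frac{e_n}{\varphi_{k+1}},\qquad
\alpha_k(n)=r_k(n)-\frac{\varphi_{k+1}}{\varphi_k}\,r_{k+1}(n),\label{eq:rec}\\
r_1(n)=\alpha_1(n)+\frac{e_n}{\varphi_1}-\frac{\varphi_2}{\varphi_1}Z_{n,1}\bigl(\theta_0,-r_1(n)\bigr).\label{eq:first}
\end{gather}
\end{lemma}

\begin{proof}
We have $\theta(n)-\theta_k(n)=e_n+T_n(\theta(n))-T_n(\theta_{k-1}(n))$. Since $\theta_{k-1}(n)=\theta(n)-\varphi_kr_k(n)$, this is the first identity. For $k=1$, writing the same increment from the base point $\theta_0$ gives \eqref{eq:first}. The remaining identity follows from $\varphi_k\alpha_k(n)=\theta_k(n)-\theta_{k-1}(n)$.
\end{proof}

The whole expansion is therefore governed by the increments of the score \emph{at the root}.

\section{The stochastic expansion of the root}\label{sec:main}

Now $F_n$, $A_n$ and $\theta(n)$ are random, and the rates are deterministic. The symbol $\Rightarrow$ denotes convergence in law. For random functions it refers to locally uniform convergence, in the sense of \cite[Chapter~18]{vdV}. Let $G$ be a random vector, and let $Z_1,\dots,Z_p$ be random continuous functions from $\RR^d\times\RR^d$ to $\RR^d$, defined on the same space as $G$.

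\begin{hypothesis}[Rates and root]\label{hyp:root}
We have $\varphi_1\to0$, and $\varphi_{k+1}/\varphi_k\to0$ for $k\le p$. Moreover $\theta(n)-\theta_0=\OP(\varphi_1)$ and $e_n=\oP(\varphi_{p+1})$.
\end{hypothesis}

We consider two alternative assumptions on the increments. The first allows any dependence.

\begin{hypothesis}[Uniformity in the base point]\label{hyp:unif}
As functions of $(v,u)$,
\[
\bigl(\alpha_1(n),(Z_{n,k}(\theta_0+\varphi_1v,u))_{k\le p}\bigr)\Rightarrow\bigl(G,(Z_k(v,u))_{k\le p}\bigr).
\]
\end{hypothesis}

The second concerns one base point at a time.

\begin{definition}
We call $F_n$ an \emph{i.i.d.\ score} if $F_n(\theta)=n^{-1}\sum_{i\le n}\psi(X_i,\theta)$, where the $X_i$ are independent copies of $X$, and $\psi$ is jointly measurable and separable. Separability means that there is a countable set $D$ such that, almost surely, for all $n$ and $\theta$, some sequence $t_j\in D$ satisfies $t_j\to\theta$ and $\psi(X_i,t_j)\to\psi(X_i,\theta)$ for $i\le n$. For such scores we take $\varphi_1=n^{-1/2}$ and a fixed deterministic matrix $A_n=A$. A \emph{local sequence} is a deterministic sequence $t_n=\theta_0+v_n/\sqrt n$ such that $v_n$ has a limit $v\in\RR^d$.
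\end{definition}

Given a deterministic \emph{resolution} $\eta=\eta(n)>0$, we write
\[
\omega_n(t):=\eta^{-1}\sup_{|w|<1}|T_n(t+\eta w)-T_n(t)|.
\]

\begin{hypothesis}[Deterministic base points]\label{hyp:iid}
The score is i.i.d. There are a constant $c>0$ and a resolution with $n^{-2}\le\eta=\mathrm{o}(n^{-1/2})$ and $e_n=\OP(\eta)$, such that the following holds along every local sequence.
\begin{enumerate}
\item\label{it:spread} For each $L$ and all large $n$, $1-|\EE e^{i\lambda\cdot\psi(X,t_n)}|^2\ge c\min(1,|\lambda|^2)$ whenever $|\lambda|\le L/(n\eta)$.
\item\label{it:flat} $\EE[\omega_n(t_n)^{2d}]\to0$.
\item\label{it:conv} As functions of $(w,u)$,
\[
\bigl(\alpha_1(n),(Z_{n,k}(t_n+\eta w,u))_{k\le p}\bigr)\Rightarrow\bigl(G,(Z_k(v,u))_{k\le p}\bigr).
\]
\end{enumerate}
\end{hypothesis}

\begin{theorem}[Expansion of any order]\label{th:main}
Assume Hypothesis~\ref{hyp:root}, and either Hypothesis~\ref{hyp:unif} or Hypothesis~\ref{hyp:iid}. Then
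\begin{equation}\label{eq:seen}
\bigl(r_1(n),(Z_{n,k}(\theta(n),\cdot))_{k\le p}\bigr)\Rightarrow\bigl(G,(Z_k(G,\cdot))_{k\le p}\bigr).
\end{equation}
Set $\alpha_1:=G$ and $\alpha_{k+1}:=Z_k(G,\alpha_k)$. In the expansion
\[
\theta(n)=\theta_0+\sum_{k=1}^p\alpha_k(n)\varphi_k+r_{p+1}(n)\varphi_{p+1},
\]
the coefficients and the remainder satisfy
\begin{equation}\label{eq:joint}
\bigl(\alpha_1(n),\dots,\alpha_p(n),r_{p+1}(n)\bigr)\Rightarrow(\alpha_1,\dots,\alpha_p,\alpha_{p+1}).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{sec:proof}. We first look at differentiable scores, for which the argument is elementary.

\begin{proposition}[Differentiable scores]\label{prop:smooth}
Let $\varphi\to0$ and $\varphi_k=\varphi^k$. Let $F_n$ be of class $\cC^1$ on a fixed ball around $\theta_0$, and put $J_n(v):=\varphi^{-1}\dD T_n(\theta_0+\varphi v)$. Assume that $\alpha_1(n)$ and $\sup_{|v|\le M}|J_n(v)|$ are $\OP(1)$ for each $M$. Then, with probability tending to one, $F_n$ has a zero $\theta(n)=\theta_0+\OP(\varphi)$. For such a zero and every $p$:
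\begin{enumerate}
\item $\theta(n)-\theta_p(n)=\OP(\varphi^{p+1})$.
\item If $(\alpha_1(n),J_n)\Rightarrow(G,J)$ with $J$ continuous, then \eqref{eq:joint} holds with $\alpha_2=\int_0^1J(sG)G\vd s$ and $\alpha_{k+1}=J(G)\alpha_k$ for $k\ge2$.
\item Suppose that $A_n=\dD F_n(\theta_0)$ and that $F_n$ is $\cC^{p+1}$ on the ball, with $\sup|\dD^{p+1}T_n|=\OP(1)$. Suppose that $\dD^mT_n(\theta_0)/m!=\varphi^{b_m}\delta_m(n)$ for $2\le m\le p$, with integers $b_m\ge0$ and $\delta_m(n)=\OP(1)$. Let $\sum_{k\ge1}a_k(n)z^k$ be the formal solution of
\[
x=Q_n(z,x):=\alpha_1(n)z+\sum_{m=2}^pz^{b_m}\delta_m(n)[x,\dots,x].
\]
Then $\theta(n)=\theta_0+\sum_{k\le p}a_k(n)\varphi^k+\OP(\varphi^{p+1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
On a ball of radius $\OP(\varphi)$ around $\theta_0$, the Lipschitz constant of $T_n$ is $\OP(\varphi)$. With probability tending to one, $T_n$ is thus a $\frac12$-contraction of the closed ball of radius $2\varphi|\alpha_1(n)|$ into itself, and its fixed point is a zero of $F_n$. Each iteration multiplies the distance to $\theta(n)$ by $\OP(\varphi)$, which proves (i). The formula
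\[
Z_{n,k}(\theta_0+\varphi v,u)=\int_0^1J_n(v-s\varphi^{k-1}u)u\vd s
\]
gives Hypothesis~\ref{hyp:unif} under the assumption of (ii), and Theorem~\ref{th:main} applies.

For (iii), let $x_0(z)=0$ and $x_{k+1}(z)=Q_n(z,x_k(z))$. By induction, $x_k$ is a polynomial with $\OP(1)$ coefficients that agrees with the formal solution modulo $z^{k+1}$. Taylor's formula gives $T_n(\theta_0+x)-\theta_0=Q_n(\varphi,x)+\OP(\varphi^{p+1})$ for $x=\OP(\varphi)$. A second induction yields $\theta_k(n)-\theta_0=x_k(\varphi)+\OP(\varphi^{p+1})$. Take $k=p$ and use (i).
\end{proof}

Three comments are in order.
\begin{enumerate}[wide,label=(F\arabic*)]
\item Proposition~\ref{prop:smooth} contains the stochastic theorem of \cite{LM}. There $d=1$, and the variables $\varphi F_n(\theta_0)$, $1/(\varphi^2\dD F_n(\theta_0))$ and $\varphi^2\sup|\dD^mF_n|$, $1\le m\le p+1$, are $\OP(1)$. The root is unique by monotonicity. The ``up-flat'' coefficients of \cite{LM} are the $a_k(n)$ for $b_m=0$. The ``zigzag'' ones correspond to $b_m=1$ for even $m$ and $b_m=0$ for odd $m$. Their limits follow because the $a_k(n)$ are polynomials in $\alpha_1(n)$ and the $\delta_m(n)$. The proposition and its proof are unchanged if $n$ runs through a directed set, as in \cite{LM}.

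\item Hypothesis~\ref{hyp:unif} is of no use for rough scores beyond the second term. For an empirical distribution function and $k\ge2$, the increments at two distinct values of $v$ count observations in disjoint intervals, so there is no equicontinuity in $v$. The substance of Theorem~\ref{th:main} is that \eqref{eq:seen} holds nonetheless.

\item When $n\eta\to\infty$, Hypothesis~\ref{hyp:iid}\ref{it:spread} involves only small frequencies, and lattice-valued scores are allowed. A smaller resolution is needed to follow the expansion below the scale $1/n$, as in Section~\ref{sec:cusp}.
\end{enumerate}

\section{From deterministic points to the root}\label{sec:tools}

In Sections~\ref{sec:tools} to~\ref{sec:models} the score is i.i.d., and we translate the parameter so that $\theta_0=0$. We write $\BB_M:=\{|t|\le M/\sqrt n\}$ with $M\ge1$. Constants $C$ may depend on $M$, and inequalities are meant for large $n$. A bound, or a convergence to zero, that holds along every local sequence holds uniformly on $\BB_M$. Indeed, from a sequence of counterexamples one could extract a subsequence along which $\sqrt n\,t$ converges.

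\subsection{Transfer of tightness}

\begin{lemma}\label{lem:ball}
Let $n^{-2}\le\eta\le n^{-1/2}$, and assume Hypothesis~\ref{hyp:iid}\ref{it:spread} for $L=1$. For $t\in\BB_M$, $n/4\le m\le n$ and $x\ge1$,
\[
\sup_{a\in\RR^d}\PP\Bigl[\Bigl|\frac1n\sum_{i\le m}A^{-1}\psi(X_i,t)-a\Bigr|\le x\eta\Bigr]\le C(x\sqrt n\,\eta)^d.
\]
\end{lemma}

\begin{proof}
By Esseen's inequality \cite{Ess}, a random vector with characteristic function $\chi$ falls in a given ball of radius $R$ with probability at most $C_dR^d\int_{|\lambda|\le1/R}|\chi|$. For $\sum_{i\le m}\psi(X_i,t)$ and $R=n\eta$, the integrand is at most $\exp(-cn\min(1,|\lambda|^2)/8)$. The bound is therefore at most $C(\sqrt n\,\eta)^d+Ce^{-cn/8}$, and the second term is absorbed because $\eta\ge n^{-2}$. A covering by $Cx^d$ balls concludes.
\end{proof}

\begin{definition}
A \emph{sum norm} is a random variable almost surely equal to $\sup_{j\ge1}|\sum_{i\le n}y_j(X_i)|$, for some measurable $\RR^d$-valued functions $y_j$.
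\end{definition}

Each $T_n(t)$ is a sum of $n$ i.i.d.\ vectors. By separability, $\omega_n(t)$ is a sum norm. So are the other suprema of increments used below, since they are taken over open sets of points, with continuous weights.

We use the inequality of Montgomery-Smith \cite{MS}: there is a universal $\kappa$ such that the partial sums $S_m$ of i.i.d.\ random vectors in a Banach space satisfy
\begin{equation}\label{eq:MS}
\PP[\|S_m\|>x]\le\kappa\,\PP[\|S_n\|>x/\kappa]\qquad(m\le n,\ x>0).
\end{equation}
It extends to sum norms by keeping finitely many $y_j$ and taking a monotone limit.

\begin{notation}
Let $\Lambda_n:=\eta d^{-1/2}\ZZ^d$, and let $\bar\theta(n)$ be a point of $\Lambda_n$ nearest to $\theta(n)$, so that $|\bar\theta(n)-\theta(n)|\le\eta/2$. We set
\[
\cR_n(M):=\bigl\{t\in\Lambda_n\cap\BB_M:\ |t-T_n(t)|\le\eta(M+\omega_n(t))\bigr\}.
\]
\end{notation}

At $t=\bar\theta(n)$ we have $|t-T_n(t)|\le\eta/2+|e_n|+\eta\omega_n(t)$. Hence, if $\theta(n)=\OP(n^{-1/2})$ and $e_n=\OP(\eta)$,
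\begin{equation}\label{eq:cand}
\lim_{M\to\infty}\liminf_{n\to\infty}\PP[\bar\theta(n)\in\cR_n(M)]=1.
\end{equation}

\begin{lemma}[Transfer]\label{lem:transfer}
In the setting of Lemma~\ref{lem:ball}, assume that $\EE[\omega_n(t_n)^{2d}]$ is bounded along local sequences. For each $M$ there are $C$ and $n_0$ such that, for $n\ge n_0$, every family of sum norms $(N(t))_{t\in\Lambda_n}$ and every $x>0$,
\[
\PP\bigl[N(t)>x\text{ for some }t\in\cR_n(M)\bigr]\le C\max_{t\in\Lambda_n\cap\BB_M}\PP[N(t)>x/(3\kappa)]^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $t\in\Lambda_n\cap\BB_M$ and split the sample into three blocks of size at least $n/4$. Let $N^j$ and $\omega^j$ be the sum norms $N(t)$ and $\omega_n(t)$ with the sums restricted to block $j$. If $t\in\cR_n(M)$ and $N(t)>x$, the triangle inequality provides $j,l\in\{1,2,3\}$ with
\[
N^j>x/3\quad\text{and}\quad|A^{-1}F_n(t)|\le\eta(M+3\omega^l).
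\]
For given $(j,l)$, choose a block different from both. Condition on the two other blocks and apply Lemma~\ref{lem:ball} to the chosen one. The displayed event then has probability at most
\[
C(\sqrt n\,\eta)^d\,\EE\bigl[(M+3\omega^l)^d\mathbf 1_{N^j>x/3}\bigr].
\]
By \eqref{eq:MS}, $\EE[(\omega^l)^{2d}]\le C$ and $\PP[N^j>x/3]\le\kappa\PP[N(t)>x/(3\kappa)]$. Apply the Cauchy--Schwarz inequality. Then sum over the nine pairs $(j,l)$ and over the at most $C(\sqrt n\,\eta)^{-d}$ points $t$.
\end{proof}

\subsection{A joint local limit theorem}

Fix a smooth probability density $K$ supported in the unit ball, and define the random measure
\[
\nu_n(\mathrm{d}t):=\eta^{-d}K\bigl((t-T_n(t))/\eta\bigr)\vd t.
\]
Given finitely many $\mu_j,u_j\in\RR^d$ and $k_j\le p$, put
\begin{equation}\label{eq:Y}
Y_n(t):=\sum_j\mu_j\cdot Z_{n,k_j}(t,u_j),\qquad Y(v):=\sum_j\mu_j\cdot Z_{k_j}(v,u_j).
\end{equation}

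\begin{lemma}\label{lem:llt}
Under Hypotheses~\ref{hyp:root} and~\ref{hyp:iid}, for every continuous $h$ with compact support,
\[
\EE\int h(\sqrt n\,t)e^{iY_n(t)}\nu_n(\mathrm{d}t)\longrightarrow\EE\bigl[h(G)e^{iY(G)}\bigr].
\]
\end{lemma}

\begin{proof}
Write $t=v/\sqrt n$, $\epsilon:=\sqrt n\,\eta\to0$ and $K_\epsilon:=\epsilon^{-d}K(\cdot/\epsilon)$. The left-hand side is $\int h\,q_n$, where
\[
q_n(v):=\EE\bigl[K_\epsilon(v-\sqrt n\,T_n(t))e^{iY_n(t)}\bigr].
\]
Since $\sqrt n\,T_n(t)=\alpha_1(n)+(\varphi_2/\varphi_1)Z_{n,1}(t,v)$, Hypothesis~\ref{hyp:iid}\ref{it:conv} gives
\[
\chi_n(v,\lambda):=\EE e^{i\lambda\cdot\sqrt nT_n(t)+iY_n(t)}\longrightarrow\chi(v,\lambda):=\EE e^{i\lambda\cdot G+iY(v)}.
\]

\emph{Domination.} For a real random variable $\xi$ with independent copy $\xi'$, let
\[
\sigma(\xi)^2:=1-|\EE e^{i\xi}|^2=\tfrac12\EE|e^{i(\xi-\xi')}-1|^2.
\]
The second expression shows that $\sigma$ is even and subadditive. Hence $\sigma(\xi+y)^2\ge\frac12\sigma(\xi)^2-\sigma(y)^2$.

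The variable $Y_n(t)$ is a sum of $n$ independent copies of some $y=y_{n,t}(X)$. A weak limit of such sums is infinitely divisible, so its characteristic function has no zero \cite[XVII.1]{Fel}. Thus $|\EE e^{iY_n(t)}|$ is bounded away from zero along local sequences, and therefore on $\BB_M$. As $|\EE e^{iY_n(t)}|^2\le e^{-n\sigma(y)^2}$, we get $n\sigma(y)^2\le C$. With $\xi=-n^{-1/2}\lambda\cdot A^{-1}\psi(X,t)$, Hypothesis~\ref{hyp:iid}\ref{it:spread} now yields, for each $L$ and large $n$,
\begin{equation}\label{eq:dom}
|\chi_n(v,\lambda)|\le e^{-n\sigma(\xi+y)^2/2}\le Ce^{-c'\min(n,|\lambda|^2)}\qquad(|v|\le M,\ |\lambda|\le L/\epsilon).
\end{equation}
In particular $|\chi(v,\lambda)|\le Ce^{-c'|\lambda|^2}$, and we may define
\[
q(v):=(2\pi)^{-d}\int e^{-i\lambda\cdot v}\chi(v,\lambda)\vd\lambda.
\]

\emph{Inversion.} Let $\zeta$ be smooth, supported in the unit ball and equal to $1$ near $0$. Let $K^L$ have Fourier transform $\widehat K\,\zeta(\cdot/L)$. Replacing $K$ by $K^L$ turns $q_n(v)$ into
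\[
(2\pi)^{-d}\int\widehat K(\epsilon\lambda)\zeta(\epsilon\lambda/L)e^{-i\lambda\cdot v}\chi_n(v,\lambda)\vd\lambda.
\]
By \eqref{eq:dom}, the frequencies $|\lambda|>\sqrt n$ contribute $\mathrm{O}(\epsilon^{-d}e^{-c'n})\to0$. The rest converges to $q(v)$, boundedly on $|v|\le M$.

As $L\to\infty$, $K^L\to K$ in the Schwartz space, so $|K-K^L|(x)\le\tau_L(1+|x|)^{-d-1}$ with $\tau_L\to0$. By Lemma~\ref{lem:ball}, $(t-T_n(t))/\eta$ falls in any given unit cube with probability at most $C\epsilon^d$. Summing over cubes, the replacement changes $q_n(v)$ by at most $C\tau_L$. Hence $\int h\,q_n\to\int h\,q$.

\emph{Identification.} The same inversion formula and the bound on $\chi$ give
\[
\EE\int h(v)e^{iY(v)}K_\epsilon(v-G)\vd v\longrightarrow\int h\,q.
\]
Since $Y$ is continuous, the left-hand side also tends to $\EE[h(G)e^{iY(G)}]$, by bounded convergence.
\end{proof}

\section{Scores with jumps or cusps}\label{sec:rough}

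\subsection{Gaussian scales}

The next hypothesis is modelled on a score with a singularity of order $\gamma$ across a random hypersurface. Jumps correspond to $\gamma=0$.

\begin{hypothesis}\label{hyp:rough}
The score is i.i.d., $0\le\gamma<1/2$ and $H:=\gamma+1/2$.
\begin{enumerate}
\item The function $f:=\EE\psi(X,\cdot)$ is $\cC^1$ near $0$, with $f(0)=0$ and $\dD f(t)=A+\mathrm{o}(|t|^H)$. The vector $\psi(X,0)$ has all moments and an invertible covariance $\Sigma$.
\item For small $t$ and $\delta$, the oscillation $\Omega(t,\delta):=\sup_{|h|<\delta}|\psi(X,t+h)-\psi(X,t)|$ satisfies $\EE\Omega(t,\delta)\le C\delta$, and $\|\Omega(t,\delta)\|_{L^m}\le C_m\delta^{\gamma+1/m}$ for every real $m>1/(1-\gamma)$.
\item With $\xi_{t,h}:=A^{-1}(\psi(X,t-h)-\psi(X,t))$, the matrix $\delta^{-2H}\EE[\xi_{t,\delta u}\xi_{t,\delta u'}^\top]$ has a limit $\Gamma(u,u')$ as $(t,\delta)\to(0,0)$.
\end{enumerate}
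\end{hypothesis}

Under this hypothesis, $G$ denotes a centered Gaussian vector with covariance $A^{-1}\Sigma A^{-\top}$, and $B_1,B_2,\dots$ denote continuous centered Gaussian fields with covariance $\Gamma$. All of them are independent.

\begin{lemma}\label{lem:rough}
Assume Hypothesis~\ref{hyp:rough}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item There are $c,\lambda_0>0$ such that $1-|\EE e^{i\lambda\cdot\psi(X,t)}|^2\ge c|\lambda|^2$ for $|\lambda|,|t|\le\lambda_0$.
\item For $m\ge2$ and small $t,\eta$, we have $\EE[\omega_n(t)^m]\le C_m(1+\eta^{\gamma m}(n\eta)^{1-m})$.
\item For $t\in\BB_M$ and $\delta\le M/\sqrt n$, we have $\EE\sup_{|h|<\delta}|T_n(t+h)-T_n(t)|\le Cn^{-1/2}\delta^H$.
\item Suppose that, for all $k\le p$, $\varphi_{k+1}=n^{-1/2}\varphi_k^H=\mathrm{o}(\varphi_k)$, $n\varphi_k\to\infty$ and $\eta=\mathrm{o}(\varphi_k)$. Then Hypothesis~\ref{hyp:iid}\ref{it:conv} holds with $Z_k(v,u)=B_k(u)$.
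\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left-hand side equals $\EE[1-\cos(\lambda\cdot(\psi(X_1,t)-\psi(X_2,t)))]$, and $\psi(X,t)\to\psi(X,0)$ in probability as $t\to0$. Take any sequence with $t\to0$, $\lambda\to0$ and $\lambda/|\lambda|\to a$. By Fatou's lemma, the lower limit of this expression divided by $|\lambda|^2$ is at least $a^\top\Sigma a>0$. Compactness of the sphere gives the claim.

(b) We have $\omega_n(t)\le1+C(n\eta)^{-1}\sum_{i\le n}\Omega_i$, where the $\Omega_i$ are independent copies of $\Omega(t,\eta)$. Apply Rosenthal's inequality for nonnegative variables, $\EE(\sum\Omega_i)^m\le C_m((n\EE\Omega_1)^m+n\EE\Omega_1^m)$.

(c) For $t,h\in\BB_M$, the assumption on $\dD f$ gives, uniformly,
\begin{equation}\label{eq:drift}
|\EE[T_n(t+h)-T_n(t)]|=\mathrm{o}(n^{-H/2})|h|=\mathrm{o}(n^{-1/2}|h|^H).
\end{equation}
After centering, $\sqrt n\,\delta^{-H}(T_n(t)-T_n(t-\delta u))$, $|u|<L$, is the empirical process of the class $\{\delta^{-H}\xi_{t,\delta u}\}$. This class has an envelope $E_\delta=C\delta^{-H}\Omega(t,L\delta)$ with
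\begin{equation}\label{eq:env}
\|E_\delta\|_{L^m}\le C\delta^{1/m-1/2}\qquad(m>1/(1-\gamma)).
\end{equation}
Covering $\{|u|<L\}$ by $Cx^{-d}$ balls of radius $x$ produces, in each coordinate, brackets of $L^2$ size $Cx^H$. The bracketing numbers thus satisfy $N_{[\,]}(y)\le Cy^{-d/H}$ for $y\le1$, uniformly in $t$ and $\delta$. The expected supremum of an empirical process is at most a constant times $\int_0^{\|E_\delta\|_{L^2}}\sqrt{1+\log N_{[\,]}(y)}\vd y$ \cite[Corollary~19.35]{vdV}. This integral is bounded, which proves (c).

(d) Take $t=t_n$ and $\delta=\varphi_k$. The mean is negligible by \eqref{eq:drift}. By \eqref{eq:env}, the envelopes are bounded in $L^2$ and $n^{-1}\EE E_\delta^4\le C/(n\delta)\to0$, which implies Lindeberg's condition. The $L^2$ increments of the class are $\mathrm{O}(|u-u'|^H)$, and its bracketing integral is uniformly small near zero. These are the conditions of the central limit theorem for classes depending on $n$ \cite[Theorem~19.28]{vdV}. The functions of the class have means $\mathrm{O}(\delta^{1-H})$, so their covariances tend to $\Gamma$. Hence $Z_{n,k}(t_n,\cdot)\Rightarrow B_k$.

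By Lindeberg's theorem, it remains to check that the cross moments vanish in the limit. Choose $m\in(1/(1-\gamma),2)$, with conjugate exponent $m'$. For $j<k$,
\[
\EE[E_{\varphi_j}E_{\varphi_k}]\le\|E_{\varphi_j}\|_{L^{m'}}\|E_{\varphi_k}\|_{L^m}\le C(\varphi_k/\varphi_j)^{1/m-1/2}\to0.
\]
In the same way $\EE[|\psi(X,0)|E_{\varphi_k}]\to0$. Finally, the dependence on $w$ disappears in the limit because
\begin{equation}\label{eq:shift}
Z_{n,k}(t+\eta w,u)=Z_{n,k}(t,u-\eta w/\varphi_k)-Z_{n,k}(t,-\eta w/\varphi_k).
\end{equation}
This proves (d).
\end{proof}

\subsection{The full expansion for a score with jumps}

\begin{theorem}\label{th:jump}
Assume Hypothesis~\ref{hyp:rough} with $\gamma=0$, and let $\varphi_k=n^{-1+2^{-k}}$. There exist random vectors $\theta(n)$ such that
\begin{equation}\label{eq:approx}
\theta(n)-\theta_0=\OP(n^{-1/2})\quad\text{and}\quad F_n(\theta(n))=\OP(1/n).
\end{equation}
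Every such sequence has the following properties.
\begin{enumerate}
\item For every $p$, \eqref{eq:joint} holds with $\alpha_{k+1}=B_k\circ\dots\circ B_1(G)$. If $\Gamma(u,u)\ne0$ for $u\ne0$, then each $\alpha_k$ is almost surely nonzero, so all the rates are exact.
\item For every sequence of integers $p_n\geq0$, $\theta(n)-\theta_{p_n}(n)=\OP(\varphi_{p_n+1})$. In particular, the error is $\OP(1/n)$ when $p_n\ge\log_2\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\varphi_{k+1}=\sqrt{\varphi_k/n}$ and $\varphi_k\ge1/n$.

\emph{Proof of} (i). Take $\eta=\varphi_{p+1}$, so that $n\eta\to\infty$. Parts (a) and (d) of Lemma~\ref{lem:rough} give items \ref{it:spread} and \ref{it:conv} of Hypothesis~\ref{hyp:iid}. By (c), $\EE\omega_n(t_n)\le C(n\eta)^{-1/2}\to0$, and by (b), $\omega_n(t_n)$ is bounded in $L^{4d}$. This gives \ref{it:flat}, and Theorem~\ref{th:main} applies. Given $\alpha_k=u$, the vector $\alpha_{k+1}$ is centered Gaussian with covariance $\Gamma(u,u)$, whence the last claim.

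\emph{Existence.} From here on take $\eta=1/(\lambda_0n)$. By parts (a) and (b) of Lemma~\ref{lem:rough}, Lemma~\ref{lem:transfer} applies. By (c), and since $T_n(0)=\OP(n^{-1/2})$, the event
\[
\mathcal D_n:=\{T_n(\BB_{2M})\subset\BB_M\}
\]
has probability arbitrarily close to one when $M$, and then $n$, are large. On $\mathcal D_n$, the average of $T_n$ over balls of radius $\eta/2$ is a continuous map from $\BB_M$ to itself. It has a fixed point by Brouwer's theorem. A lattice point $t$ nearest to it satisfies $|t-T_n(t)|\le\eta(1/2+\omega_n(t))$, so $\cR_n(2M)$ is not empty. Lemma~\ref{lem:transfer} with $N=\omega_n$ shows that $\omega_n$, and hence $nF_n$, is $\OP(1)$ uniformly on $\cR_n(2M)$. A minimizer of $\sqrt n|t|+n|F_n(t)|$ over $\Lambda_n$ therefore satisfies \eqref{eq:approx}.

\emph{Proof of} (ii). Consider the sum norms
\[
N_k(t):=\sup_{|h|<3M/\sqrt n}\frac{|T_n(t+h)-T_n(t)|}{\varphi_{k+1}(1+|h|/\varphi_k)^{3/4}}.
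\]
Split the range of $|h|$ at the points $2^j\varphi_k$, $j\ge0$, and use Lemma~\ref{lem:rough}(c). This gives $\EE N_k(t)\le C\sum_{j\ge0}2^{j/2-3j/4}$, uniformly in $k$ and $t\in\BB_M$. Let
\[
\mathcal E_n:=\mathcal D_n\cap\{\bar\theta(n)\in\cR_n(M),\ |e_n|\le M/n\}.
\]
By \eqref{eq:cand}, this event also has probability close to one for large $M$. Lemma~\ref{lem:transfer} gives $\PP[\mathcal E_n,\,N_k(\bar\theta(n))>x]\le Cx^{-1/2}$. Hence $\EE[\mathbf 1_{\mathcal E_n}\log(1+N_k(\bar\theta(n)))]\le C$, uniformly in $k$.

On $\mathcal E_n$ we have $|r_1(n)|\le M+1$, and all the $\theta_k(n)$ lie in $\BB_M$. In \eqref{eq:rec}, compare both $T_n(\theta(n))$ and $T_n(\theta_{k-1}(n))$ with $T_n(\bar\theta(n))$. Since $\eta\le C\varphi_k$, we obtain
\[
1+|r_{k+1}(n)|\le C\bigl(1+N_k(\bar\theta(n))\bigr)(1+|r_k(n)|)^{3/4}.
\]
The numbers $\ell_k:=\EE[\mathbf 1_{\mathcal E_n}\log(1+|r_k(n)|)]$ thus satisfy $\ell_{k+1}\le C+\frac34\ell_k$. They are bounded uniformly in $k$ and in large $n$, and Markov's inequality concludes. If $p\ge\log_2\log n$, then $n\varphi_{p+1}\le\sqrt e$.
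\end{proof}

\section{Illustration with two regression models}\label{sec:models}

We observe a bounded covariate $W\in\RR^d$ and a response $W^\top\theta_0+\varepsilon$. With our convention $\theta_0=0$, the regression residual at $t$ is $\varepsilon-W^\top t$.

We use a standard convexity argument twice. Suppose that Hypothesis~\ref{hyp:rough} holds, that $-F_n$ is a subgradient of a convex criterion, and that $A$ is negative definite. By Lemma~\ref{lem:rough}(c), $F_n(t)=F_n(0)+At+\oP(n^{-1/2})$ uniformly on $\BB_M$. For large $M$, with high probability, $t\cdot F_n(t)<0$ on the boundary of $\BB_M$. Hence all the minimizers of the criterion are $\OP(n^{-1/2})$.

\subsection{Quantile regression}

Let $\tau\in(0,1)$, let $U\in\RR^d$ be a bounded instrument, and take
\[
\psi(X,t)=U\bigl(\tau-\mathbf 1_{\varepsilon<W^\top t}\bigr).
\]
Assume that, given $(U,W)$, the error has $\tau$-quantile $0$ and a density that is bounded and Lipschitz, uniformly in $(U,W)$. Let $g_0$ be the value of this density at $0$, and assume that $A=-\EE[g_0UW^\top]$ is invertible.

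We check Hypothesis~\ref{hyp:rough} with $\gamma=0$. Almost surely, for every $t$, the $W_i$ whose residual vanishes are linearly independent. An open cone of small displacements of $t$ therefore leaves the first $n$ indicators unchanged, which gives separability. The map $\dD f$ is Lipschitz, and $\Sigma=\tau(1-\tau)\EE[UU^\top]$ is invertible because $A$ is. The bound $\Omega(t,\delta)\le C\mathbf 1_{|\varepsilon-W^\top t|\le C\delta}$ gives the moment conditions. Integrating over $\varepsilon$,
\[
\Gamma(u,u')=A^{-1}\EE\Bigl[g_0\,\frac{|W^\top u|+|W^\top u'|-|W^\top(u-u')|}{2}\,UU^\top\Bigr]A^{-\top}.
\]
Finally, $\Gamma(u,u)=0$ forces $Au=0$, that is $u=0$.

Theorem~\ref{th:jump} thus applies, with exact rates. For $U=W$, the regression quantile of Koenker and Bassett \cite{KB} satisfies \eqref{eq:approx}. Its rate follows from convexity, and $n|F_n(\theta(n))|\le d\|W\|_\infty$ because at most $d$ residuals vanish.

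\begin{example}[Sample quantile]
For $U=W=1$, the limit coefficients can be written with independent standard normal variables $\xi_k$ as
\[
g_0\alpha_1=\sqrt{\tau(1-\tau)}\,\xi_1,\qquad g_0\alpha_{k+1}=|g_0\alpha_k|^{1/2}\xi_{k+1}.
\]
The law of $\alpha_2$ is Kiefer's \cite{Kie}. As $k\to\infty$, $g_0\alpha_k$ converges to the law with density $e^{-2|x|}$; see \cite{Tur} and \cite[Proposition~3]{CK}.
\end{example}

\subsection{A phase transition in $L^q$ regression}\label{sec:cusp}

Let $q=1+\gamma$ with $0<\gamma<1/2$, and let $\theta(n)$ minimize $\sum_i|\varepsilon_i-W_i^\top t|^q$. It is an exact zero of the score given by
\[
\psi(X,t)=W\rho(\varepsilon-W^\top t),\qquad\rho(s):=\operatorname{sgn}(s)|s|^\gamma.
\]
Assume that $\EE[WW^\top]$ is invertible. Assume that $\varepsilon$ is independent of $W$, has all moments, satisfies $\EE\rho(\varepsilon)=0$, and has a bounded Lipschitz density $g$ with $g(0)>0$. Put
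\[
A:=-\EE[\rho'(\varepsilon)]\,\EE[WW^\top],\qquad\phi_u(w,s):=A^{-1}w\bigl(\rho(s+w^\top u)-\rho(s)\bigr).
\]
Let $\cN$ be a Poisson measure with intensity $g(0)\PP[W\in\mathrm{d}w]\vd s$, independent of $G$ and of the $B_k$, and let $\widetilde\cN$ be its compensated version. We define
\[
V(u):=\int\phi_u\vd\widetilde\cN,\qquad S:=A^{-1}\int ww^\top\rho'(s)\,\widetilde\cN(\mathrm{d}w,\mathrm{d}s),
\]
as limits of the integrals over $|s|\le R$. Superposing $m$ copies of $\cN$ amounts to dividing $s$ by $m$, which multiplies $S$ by $m^{1-\gamma}$. So $S$ is strictly stable with index $1/(2-q)$.

\begin{theorem}\label{th:cusp}
This model satisfies Hypothesis~\ref{hyp:rough}, with $\Gamma(u,u')=g(0)\EE\int\phi_u(W,s)\phi_{u'}(W,s)^\top\mathrm{d}s$. Let
\[
\varphi_1=n^{-1/2},\qquad\varphi_{k+1}=\min\bigl(n^{-1/2}\varphi_k^H,\ n^{-\gamma}\varphi_k\bigr).
\]
For every $p$, \eqref{eq:joint} holds with $\alpha_1=G$ and
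\[
\alpha_{k+1}=\begin{cases}
B_k(\alpha_k)&\text{if }n\varphi_k\to\infty,\\
V(\alpha_k)&\text{if }n\varphi_k=1,\\
S\alpha_k&\text{if }n\varphi_k\to0.
\end{cases}
\]
Almost surely, none of the $\alpha_k$ vanishes.
\end{theorem}

For $q=5/4$, the rates are $n^{-1/2},n^{-7/8},n^{-37/32},n^{-45/32},\dots$, and the stable matrix enters with the fourth term. For $q=\sqrt5/2$ we have $\varphi_3=1/n$, and the fourth term is Poissonian.

\begin{proof}
\emph{Step 1: Hypothesis~\ref{hyp:rough}.} Write $\rho'$ as the sum of an integrable function and a bounded Lipschitz one. This shows that $a\mapsto\int\rho'(s)g(s+a)\vd s$ is Lipschitz, and hence so is $\dD f$. The matrix $\Sigma=\EE[\rho(\varepsilon)^2]\EE[WW^\top]$ is invertible. The moment conditions follow from
\[
\Omega(t,\delta)\le C\delta\bigl(\delta+|\varepsilon-W^\top t|\bigr)^{\gamma-1}.
\]
The substitution $\varepsilon-W^\top t=\delta s$ and dominated convergence give the formula for $\Gamma$. The minimum defining $\varphi_{k+1}$ is its first entry when $\varphi_k\ge1/n$, and its second when $\varphi_k\le1/n$. We take $\eta=1/(n\log n)$ and check Hypothesis~\ref{hyp:iid} along a local sequence $t_n$.

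\emph{Step 2: characteristic functions.} The variable $\rho(\varepsilon)$ has a density, so the modulus of its characteristic function is bounded away from $1$ outside any neighbourhood of $0$. There is $b>0$ with $\PP[|a^\top W|\ge b]\ge b$ for all unit vectors $a$. Conditioning on $W$, we get $\sup_{|\lambda|\ge\lambda_0}|\EE e^{i\lambda\cdot\psi(X,0)}|<1$. For $|\lambda|\le L\log n$, replacing $0$ by $t_n$ changes this characteristic function by $\mathrm{O}(n^{-1/2}\log n)$. With Lemma~\ref{lem:rough}(a), this proves \ref{it:spread}.

\emph{Step 3: the scale $1/n$.} Put $s_i:=n(\varepsilon_i-W_i^\top t_n)$ and
\[
V_n(u):=n^{1+\gamma}\bigl(T_n(t_n)-T_n(t_n-u/n)\bigr)
=\EE V_n(u)+\sum_{i\le n}\bigl(\phi_u(W_i,s_i)-\EE\phi_u(W_i,s_i)\bigr).
\]
We claim that, for every sequence $a_n\to0$,
\begin{equation}\label{eq:poisson}
(V_n,\dD V_n(0))\Rightarrow(V,S)\quad\text{and}\quad\sup_{|u|\le a_n}|\dD V_n(u)-\dD V_n(0)|=\oP(1),
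\end{equation}
and that $V_n$ is $\cC^1$ on $\{|u|\le a_n\}$ with probability tending to one.

Work on the ball $|u|<L$. Since $\dD f$ is Lipschitz, $\EE V_n$ is $\mathrm{O}(n^{\gamma-1/2})$ in $\cC^1$ norm. The points $(W_i,s_i)$ have intensity
\[
g(s/n+w^\top t_n)\,\PP[W\in\mathrm{d}w]\vd s.
\]
Split the centered sum at $|s|=R$, where $R>1+2L\|W\|_\infty$.

For $|s|>R$, the function $u\mapsto\phi_u$ and each of its derivatives are $\mathrm{O}(|s|^{\gamma-1})$. In the $L^2$ Sobolev space of integer order larger than $d/2+1$, the corresponding centered sum therefore has second moment at most
\[
C\int_R^\infty s^{2\gamma-2}\vd s\le C'R^{2\gamma-1}.
\]
By the Sobolev embedding, it is small in $\cC^1$ norm for large $R$, uniformly in $n$. The same bound holds for the Poisson integral. In particular $V$ is continuous, and $S=\dD V(0)$ is well defined.

On $|s|\le R$, the factor $g(s/n+w^\top t_n)$ converges uniformly to $g(0)$. The points in this region thus converge in total variation to those of $\cN$. Their compensator converges in $\cC^1$ norm, because $\rho'$ is locally integrable. The Poisson points in this region are finitely many and have $s\ne0$, so their sum is smooth near $u=0$. Letting $n\to\infty$ and then $R\to\infty$ proves the claim.

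\emph{Step 4: joint convergence.} Replace each of the $\OP(1)$ observations with $|s_i|\le R$ by a fresh one, drawn from the conditional law given $|s|>R$. The new sample is independent of the removed points. The replacement changes $\alpha_1(n)$ by $\OP(n^{-1/2})$. When $n\varphi_k\to\infty$, it changes $Z_{n,k}(t_n,\cdot)$ locally uniformly by $\OP((n\varphi_k)^{-1/2})$, because $\rho$ is $\gamma$-H\"older. Hence \eqref{eq:poisson} holds jointly with the convergence of Lemma~\ref{lem:rough}(d) for these $k$, and the limits are independent.

For $n\varphi_k\le1$, \eqref{eq:shift} reads
\[
Z_{n,k}(t_n+\eta w,u)=\frac{V_n(n\varphi_ku-n\eta w)-V_n(-n\eta w)}{n\varphi_k}.
\]
Since $n\eta\to0$, this converges to $V(u)$ if $n\varphi_k=1$, and to $Su$ if $n\varphi_k\to0$. This proves \ref{it:conv}. By \eqref{eq:poisson}, $\omega_n(t_n)=\OP(n^{-\gamma})$, and by Lemma~\ref{lem:rough}(b) it is bounded in $L^{4d}$. This proves \ref{it:flat}. Hypothesis~\ref{hyp:root} holds by convexity, so Theorem~\ref{th:main} applies.

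\emph{Step 5: non-degeneracy.} Fix $u\ne0$. Then $\Gamma(u,u)\ne0$, so $B_k(u)\ne0$ almost surely. The variable $u^\top AV(u)$ is infinitely divisible with infinite L\'evy measure, so it has no atom \cite[Theorem~27.4]{Sat}. Each of these fields is used at most once, at an argument independent of it.

It remains to show that $S$ is invertible. With probability tending to one as $R\to\infty$, the marks $w_j$ of the points with $|s_j|\le R$ span $\RR^d$. Condition on these marks and on the points with $|s|>R$. Then $AS=S_0+\sum_j\rho'(s_j)w_jw_j^\top$ for a fixed matrix $S_0$. The determinant is a polynomial in the $\rho'(s_j)$, and it is nonzero when they are all equal and large. These variables have a joint density, so $\det S\ne0$ almost surely.
\end{proof}

\section{Conclusion}

The order to which an implicit estimator can be expanded is not limited by the smoothness of its score. Smoothness determines the rates and the limit laws. A differentiable score gives the powers of one rate, a jump gives exponents that accumulate at $1$, and a cusp gives a transition from Gaussian to stable fields.

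Two questions are left open. Our treatment of rough scores uses independence, in Lemma~\ref{lem:transfer} and in \eqref{eq:dom}, so dependent observations are covered only under Hypothesis~\ref{hyp:unif}. Also, when the order grows with $n$, Theorem~\ref{th:jump} bounds the remainder but does not identify its limit law.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Under either hypothesis, $Z_{n,1}(\theta_0,\cdot)$ is locally bounded in probability. So \eqref{eq:first} gives
\begin{equation}\label{eq:r1}
r_1(n)=\alpha_1(n)+\oP(1)\Rightarrow G.
\end{equation}
The evaluation map $(z,u)\mapsto z(u)$ is continuous, for locally uniform convergence, at every continuous $z$. Therefore \eqref{eq:seen} and the first identity in \eqref{eq:rec} imply $(r_k(n))_{k\le p+1}\Rightarrow(\alpha_k)_{k\le p+1}$. The second identity then gives $\alpha_k(n)=r_k(n)+\oP(1)$ for $k\le p$, and hence \eqref{eq:joint}.

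Under Hypothesis~\ref{hyp:unif}, \eqref{eq:seen} follows from \eqref{eq:r1} and the continuous mapping theorem, since $\theta(n)=\theta_0+\varphi_1r_1(n)$. We now prove \eqref{eq:seen} under Hypothesis~\ref{hyp:iid}, with $\theta_0=0$.

\subsection{Equicontinuity at the root}

Fix $L>1$, $k\le p$ and a positive sequence $\delta_n\to0$. Consider the sum norms
\begin{align*}
N_n(t)&:=\eta^{-1}\sup_{|w|<L}|T_n(t+\eta w)-T_n(t)|,\\
N_n'(t)&:=\sup|Z_{n,k}(t+\eta w,u)-Z_{n,k}(t+\eta w',u')|,
\end{align*}
where the second supremum is over $|w|,|w'|,|u|,|u'|<L$ with $|u-u'|<\delta_n$. Both tend to zero in probability along local sequences. For $N_n$ this follows from Hypothesis~\ref{hyp:iid}\ref{it:flat}, because $N_n(t)$ is bounded by a finite sum $\sum_j\omega_n(t+\eta w_j)$ with fixed $w_j$. For $N_n'$ it follows from \ref{it:conv}, whose limit is continuous in $u$ and does not depend on $w$. Lemma~\ref{lem:transfer} and \eqref{eq:cand} give
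\begin{equation}\label{eq:equi}
N_n(\bar\theta(n))=\oP(1)\quad\text{and}\quad N_n'(\bar\theta(n))=\oP(1).
\end{equation}
In particular, each $Z_{n,k}(\theta(n),\cdot)$ is asymptotically equicontinuous on bounded sets. It remains to prove the finite-dimensional convergence in \eqref{eq:seen}.

\subsection{Finite-dimensional laws}

Let $Y_n$ and $Y$ be as in \eqref{eq:Y}, and let $h\ge0$ be continuous with compact support. Consider the random ball
\[
\mathcal U_n:=\{T_n(\theta(n))+\eta w:\ |w|<2\}.
\]
It lies within $\OP(\eta)$ of $\bar\theta(n)$, because $e_n=\OP(\eta)$. By \eqref{eq:equi}, uniformly over $t=T_n(\theta(n))+\eta w\in\mathcal U_n$,
\begin{equation}\label{eq:near}
\frac{t-T_n(t)}{\eta}=w+\oP(1),\qquad Y_n(t)=Y_n(\theta(n))+\oP(1),\qquad\sqrt n\,t=r_1(n)+\oP(1).
\end{equation}
The first relation gives $\nu_n(\mathcal U_n)=1+\oP(1)$. Put
\[
h_n:=h(r_1(n)),\qquad I_n:=\int h(\sqrt n\,t)\nu_n(\mathrm{d}t),\qquad I_n':=\int_{\mathcal U_n}h(\sqrt n\,t)\nu_n(\mathrm{d}t).
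\]
Then $0\le I_n'\le I_n$ and $I_n'-h_n=\oP(1)$. As $h_n$ is bounded, $\EE(h_n-I_n')^+\to0$. By \eqref{eq:r1} and by Lemma~\ref{lem:llt} with $Y=0$, both $\EE h_n$ and $\EE I_n$ tend to $\EE h(G)$. Consequently,
\begin{equation}\label{eq:mass}
\EE(I_n-I_n')+\EE|I_n'-h_n|=\EE(I_n-h_n)+2\EE(h_n-I_n')^+\longrightarrow0.
\end{equation}
In other words, the ball $\mathcal U_n$ accounts for all the expected mass. Let $\Delta_n:=\sup_{t\in\mathcal U_n}|e^{iY_n(t)}-e^{iY_n(\theta(n))}|$, which is at most $2$ and is $\oP(1)$ by \eqref{eq:near}. We have
\[
\Bigl|\int h(\sqrt n\,t)e^{iY_n(t)}\nu_n(\mathrm{d}t)-h_ne^{iY_n(\theta(n))}\Bigr|
\le(I_n-I_n')+3|I_n'-h_n|+\|h\|_\infty\Delta_n.
\]
By \eqref{eq:mass}, the left-hand side tends to zero in $L^1$. Lemma~\ref{lem:llt} now yields
\[
\EE\bigl[h(r_1(n))e^{iY_n(\theta(n))}\bigr]\longrightarrow\EE\bigl[h(G)e^{iY(G)}\bigr].
\]
By linearity and the tightness of $r_1(n)$, this extends to $h(v)=e^{i\lambda\cdot v}$. L\'evy's continuity theorem gives the finite-dimensional convergence, which completes the proof of \eqref{eq:seen}.\qed

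\end{document}
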